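# One Censored Observation Makes Wavelet Least Squares NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For complete data, the sparse least squares estimator in an orthonormal wavelet basis is obtained by hard thresholding. We ask how many observations may be censored before this estimator, with the product-limit weights of the twice censoring model, stops being computable in polynomial time. For exact computation the answer is none: one censored observation makes the problem NP-hard for piecewise polynomial wavelets of every degree, and strongly NP-hard for the Haar system. For approximate computation the critical number is $\log n/\log\log n$. Up to this order we give a fully polynomial approximation scheme. Beyond it, no finite approximation ratio is attainable in polynomial time under the exponential time hypothesis.

**Keywords:** non-parametric regression, twice censored data, least squares estimators, orthogonal series estimates, hard thresholding, computational complexity.

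Least squares regression is commonly adapted to censoring by dividing each uncensored squared residual by an estimated probability of being observed. For twice censored data the weights come from Patilea and Rolin [14], and the resulting estimators were studied by Kebabi, Laroussi and Messaci [10]. Douas, Laroussi and Kharfouchi [3] combine these weights with wavelet series of at most $n^{1-\alpha}$ terms. They describe their estimator through hard thresholding, while their Lemma 2.2 uses it as a minimizer of the weighted risk, penalized by the number of terms. The two descriptions agree for complete data (Györfi et al. [8, Ch. 18]). Under censoring the basis is no longer orthogonal for the weights. It is then natural to ask whether some other fast rule finds the minimizer, at least when very few observations are censored.

Sparse least squares is hard when the design matrix is arbitrary (Natarajan [13], Foster et al. [4]). Yi and Li [16] recently showed that its ridge version is hard for designs of rank two. On the other hand, Bhathena et al. [2] solve the penalized problem in quadratic time when the graph of the Hessian is a tree. These results do not decide our question, in which the matrix is prescribed and the weights are determined by the responses.

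The closest work concerns weighted Haar approximation. Muthukrishnan [12] gave a polynomial algorithm for the restricted problem, where retained coefficients must equal those of the data. For free coefficients, Guha and Harb [7] asked whether optimal wavelet approximations can be found in polynomial time. They gave an approximation scheme for the Haar system with positive weights, whose running time grows with the ratio of the extreme weights. Censoring makes that ratio infinite.

We show that the exact weighted problem is hard already for the weights produced by one censored observation. In particular, the question of Guha and Harb has a negative answer for weighted squared error, even for polynomially bounded integer data, unless P = NP. We then determine how many censored observations an approximation scheme can tolerate. Section 1 defines the estimator, Section 2 states the results and Section 3 contains the proofs.

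## 1. Model and recalls

### 1.1. Model

A response $Y_i$ is censored on the right by $R_i$, and the minimum is censored on the left by $L_i$. We observe $X_i$, $Z_i=\max(\min(Y_i,R_i),L_i)$ and a label $A_i$. The label is $0$, $1$ or $2$ for an uncensored, right censored or left censored observation. Put
$$T=\{i:A_i\ne0\},\qquad t=|T|,\qquad O=\{1,\dots,n\}\setminus T .$$
Our statements concern a given sample and need no distributional hypothesis. The $Z_i$ are positive rationals, $n$ is a power of two and $X_i=i/n$. Functions are identified with vectors of $\mathbb R^n$, which has its usual inner product and canonical basis $(e_i)$.

### 1.2. Estimation and properties

Let $Z'_1<Z'_2<\cdots$ be the distinct observed values. Let $D_{aj}$ count the observations equal to $Z'_j$ with label $a$, and let $N_j$ count those not exceeding $Z'_j$. With $0/0=0$ and $U_{j-1}=n\prod_{l\ge j}(1-D_{2l}/N_l)$, set
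$$\hat S_n(z)=\prod_{Z'_j\le z}\Big(1-\frac{D_{1j}}{U_{j-1}-N_{j-1}}\Big),\quad \hat F_n(z)=\prod_{Z'_j>z}\Big(1-\frac{D_{2j}}{N_j}\Big),\quad w_i=\frac{1_{\{A_i=0\}}}{\hat S_n(Z_i)\hat F_n(Z_i)} .$$

We need two properties of these weights. First, suppose that $T=\{n\}$ and that $Z_n$ differs from the other values. Let $E=\{i:Z_i>Z_n\}$ if $A_n=1$, and $E=\{i:Z_i<Z_n\}$ if $A_n=2$. With $k=|E|$, the definitions give
$$w_n=0,\qquad \frac1{w_i}=1-\frac{1_E(i)}{k+1}\quad(i<n).\tag{1}$$

Second, for every sample,
$$1\le w_i\le W:=(t+2)^{t+1}\qquad(i\in O).\tag{2}$$
To see this, note that a product of consecutive factors $1-D_{2l}/N_l$ starting at $l=j$ is at least $1/(t+1)$ whenever an observation with label $0$ or $1$ is at most $Z'_j$. Indeed, $N_l\ge1+D_{2j}+\dots+D_{2l}$ in that case, and the resulting lower bounds telescope. Hence $\hat F_n(Z_i)\ge1/(t+1)$ for $i\in O$.

Next, the numbers $\Delta_j=U_j-N_j\ge0$ satisfy
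$$\Delta_{j-1}=D_{0j}+D_{1j}+(1-D_{2j}/N_j)\Delta_j .$$
If $D_{1j}\ge1$ and $Z'_j\le Z_i$, iterating up to the index of $Z_i$ gives $\Delta_{j-1}-D_{1j}\ge1/(t+1)$. The corresponding factor of $\hat S_n(Z_i)$ is therefore at least $(1+(t+1)D_{1j})^{-1}\ge(t+2)^{-D_{1j}}$. This proves (2).

### 1.3. Wavelet bases

Fix a degree $M\ge0$, on which all constants may depend. A *block* is a dyadic interval of $\{1,\dots,n\}$. Let $P(I)$ be the space of vectors that vanish off the block $I$ and are polynomial of degree at most $M$ on $I$. If $I$ has halves $I_-$ and $I_+$, the *wavelets of $I$* form an orthonormal basis of $(P(I_-)\oplus P(I_+))\ominus P(I)$. There are at most $M+1$ of them.

All the wavelets, together with an orthonormal basis of $P(\{1,\dots,n\})$ (the *polynomial vectors*), form an orthonormal basis of $\mathbb R^n$; see Alpert [1] and [8, Ch. 18]. The case $M=0$ is the Haar system. We allow any choice of the local bases whose members are proportional to rational vectors computable in time polynomial in $n$. Gram–Schmidt orthogonalization provides one.

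Equivalence of norms on polynomials gives, for $p\in P(I)$,
$$\max|p|\le C|I|^{-1/2}\|p\|,\qquad |p(i+1)-p(i)|\le C|I|^{-3/2}\|p\|\quad(i,i+1\in I).\tag{3}$$
Every wavelet $\psi$ of $I$ has an entry of modulus at least $|I|^{-1/2}$. So there is a constant power of two $\Gamma$ such that, when $|I|\ge\Gamma$, $\psi$ has a *core*. This is a block of length $|I|/\Gamma$ on which $\psi$ is a polynomial of degree at most $M$, has constant sign, and satisfies
$$\tfrac12\le|I|^{1/2}|\psi|\le\Gamma .\tag{4}$$

Let $\|f\|_0$ be the number of nonzero coefficients of $f$ in the basis. Given a threshold $\delta_n$, put $\lambda=n\delta_n^2$, assumed rational, and
$$Q(f)=\sum_{i=1}^n w_i(f_i-Z_i)^2,\qquad \Phi_\lambda(f)=Q(f)+\lambda\|f\|_0 .$$
The estimator $\tilde m_n$ is any minimizer of $\Phi_\lambda$ subject to $\|f\|_0\le K$, and $m_n$ is its truncation to $[0,\max_iZ_i]$. The choices of [3] are $K=\lfloor n^{1-\alpha}\rfloor$ and $\delta_n\le(\log n+1)^{-2}$. We fix a rational $\alpha\in(0,1/2)$.

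When $t=0$, Parseval's identity shows that $\tilde m_n$ is found by keeping the largest coefficients of $Z$ that exceed $\sqrt\lambda$ in modulus, up to $K$ of them.

## 2. Results

**Theorem 2.1.** *Fix $M\ge0$ and a side, left or right. Computing $m_n$ is NP-hard on samples with exactly one censored observation, censored on that side. This holds in each of two settings:*

*(a) $K=\lfloor n^{1-\alpha}\rfloor$, with any thresholds $0\le\delta_n\le1$;*

*(b) $K=n$, with $\lambda$ part of the input.*

*For $M=0$ the problem remains NP-hard when the $Z_i$, and $\lambda$ in (b), are integers bounded by a fixed power of $n$, and each value $m_n(X_i)$ is required only to within $1$.*

**Theorem 2.2.** *For every $M$ there is an algorithm which, given a sample, $\lambda\ge0$, $K$ and $\varepsilon\in(0,1]$, returns $f$ with $\|f\|_0\le K$ and $\Phi_\lambda(f)\le(1+\varepsilon)\Phi_\lambda(\tilde m_n)$. Its running time is at most*
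$$\big((t+2)\log_2 2n\big)^{Ct}\,(\ell/\varepsilon)^C,$$
*where $\ell$ is the bit length of the input. It is thus fully polynomial when $t=O(\log n/\log\log n)$.*

**Theorem 2.3.** *Fix $M\ge0$, and let $\lambda=0$ and $K=\lfloor n^{1-\alpha}\rfloor$. Consider the problem of deciding whether $Q(\tilde m_n)=0$ on samples with at most $t_n$ censored observations.*

*(a) If $t_n\ge n^\beta$ for some $\beta>0$, the problem is NP-hard.*

*(b) If $t_n\log\log n/\log n\to\infty$, it has no polynomial time algorithm unless the exponential time hypothesis fails.*

*The same conclusions therefore hold for approximating the minimum within any finite factor.*

These are worst-case results for a basis determined by the design. One can recover a thresholding formula by orthogonalizing the basis for the weights, as in Girardi and Sweldens [6] and Matias and Urieli [11]. That defines a different estimator, whose class of $K$-term functions depends on the responses.

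Theorem 2.1 rests on three lemmas. The first supplies the problem from which we reduce. The use of prime denominators to obtain strong hardness is borrowed from Wojtczak [15].

**Lemma 2.4.** *The following problem is NP-hard. Given an integer $1\le\nu\le s$ and rationals $u_1,\dots,u_s$ with $\sum|u_i|<1$ and odd denominators $m_i=O(s^4)$, decide whether some $x\in\{0,1\}^s$ satisfies*
$$\sum x_i=\nu,\qquad\sum x_iu_i=0.\tag{5}$$

A *comb* is a set $\{a,a+1,\dots,a+M+1\}$, and its *teeth* are its points $a,a+2,a+4,\dots$. A *configuration* consists of the following objects.

- Disjoint combs avoiding $n$, each inside one half of $\{1,\dots,n\}$, with at least one in the second half. We write $E$ for the set of all teeth and $k=|E|$.
- A set $\mathcal C=\{\psi_0,\varphi_1,\chi_1,\dots,\varphi_s,\chi_s\}$ of wavelets supported in the first half. Each is a polynomial of degree at most $M$ on every comb, and different pairs $(\varphi_i,\chi_i)$ have disjoint supports.
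- A vector $y^0\in\operatorname{span}\mathcal C$ and a number $\lambda\ge1$.

Define $c(\psi)=\langle y^0,\psi\rangle$ for $\psi\in\mathcal C$, and
$$G(u,v)=\langle u,v\rangle-\frac1{k+1}\sum_{i\in E}u_iv_i,\qquad H(S)=c_S^{\top}G_S^{-1}c_S+\lambda|\mathcal C\setminus S|\quad(S\subset\mathcal C).$$
Here $G_S$ is the Gram matrix of $S$ for the positive definite form $G$. Rescaling members of $\mathcal C$ does not change $H$, so they need not be normalized in the next lemma. We also put
$$h(\psi)=\frac{c(\psi)G(\psi_0,\psi)}{G(\psi,\psi)},\qquad\gamma_i=\frac{|G(\varphi_i,\chi_i)|}{\sqrt{G(\varphi_i,\varphi_i)G(\chi_i,\chi_i)}},$$
and $S_x=\{\psi_0\}\cup\{\chi_i:x_i=1\}\cup\{\varphi_i:x_i=0\}$.

**Lemma 2.5.** *Suppose that, for some $a>0$, some integer $N\ge1$ and all $i$,*
$$\frac{c(\varphi_i)^2}{G(\varphi_i,\varphi_i)}=\frac{c(\chi_i)^2}{G(\chi_i,\chi_i)}=:q_i\in[(1-\gamma_i)\lambda,\lambda),\qquad c(\varphi_i)c(\chi_i)G(\varphi_i,\chi_i)<0,\tag{6}$$
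$$h(\varphi_i)-h(\chi_i)=a(N+u_i),\qquad c(\psi_0)=\sum_jh(\varphi_j)-aN\nu.\tag{7}$$
*Then $H(S)\ge\sum_i(q_i+\lambda)$, with equality exactly when $S=S_x$ for a solution $x$ of (5). Every other $S$ exceeds this bound by at least*
$$\min_i\min\Big\{\lambda-q_i,\ \gamma_i\lambda,\ \frac{a^2}{\|\psi_0\|^2(m_1\cdots m_s)^2}\Big\}.\tag{8}$$

**Lemma 2.6.** *Take a configuration with rational $y^0$ and $\lambda$, and an integer $K$ such that*
$$(M+1)(2k+1)\log_2(2n)+s\le K\le n-s-2.\tag{9}$$
*One can construct in polynomial time a sample with $T=\{n\}$, censored on a prescribed side, with the following properties.*

*(i) If $f$ minimizes $\Phi_\lambda$ on $\mathbb R^n$, then $S(f)=\{\psi\in\mathcal C:\langle f,\psi\rangle=0\}$ minimizes $H$. Moreover $0\le f_i\le\max_jZ_j$ for $i\le n/2$.*

*(ii) Suppose that some $S_x$ minimizes $H$, and let $0\le\lambda'\le\lambda$. Then every minimizer of $\Phi_{\lambda'}$ subject to $\|f\|_0\le K$ minimizes $\Phi_\lambda$ on $\mathbb R^n$.*

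*(iii) If $M=0$ and $y^0$ is an integer vector, the $Z_i$ are integers bounded by a polynomial in $n$, $\lambda$ and $\|y^0\|$.*

## 3. Proofs

We prove the lemmas first and the theorems afterwards.

**Proof of Lemma 2.4.** We reduce from exact cover by 3-sets [5]. Let the ground set have $3b$ elements, and assume that there are at least $b$ triples. Introduce binary variables $x_\tau$ for the triples and $z_j$ for the elements, $s$ variables in all, and the equations
$$\sum_{\tau\ni j}x_\tau-z_j=0\quad(j\le3b),\qquad z_j-z_{j+1}=0\quad(j<3b).$$
A binary solution is either zero or describes an exact cover. In the latter case exactly $\nu=4b$ variables equal one.

Write equation $l$ as $\sum_ia_{li}x_i=0$, where $i$ now runs over all $s$ variables. Each variable occurs in at most three equations, with coefficient $\pm1$. Give the equations distinct primes $p_l>3s$ of size $O(s\log s)$, and set $u_i=\sum_la_{li}/p_l$. These numbers satisfy the stated bounds.

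If $\sum_i x_iu_i=0$, clearing denominators shows that $p_l$ divides $\sum_ia_{li}x_i$. This sum has modulus at most $s$, so it vanishes. The converse is immediate. Thus (5) is solvable exactly when an exact cover exists. □

**Proof of Lemma 2.5.** Different pairs are orthogonal for $G$, so apart from $\psi_0$ their contributions to $H$ add. Pair $i$ contributes $2\lambda$, $q_i+\lambda$ or $2q_i/(1-\gamma_i)$ according as $S$ contains none, one or both of its members. The last value follows by inverting a $2\times2$ matrix and using the sign condition in (6). The first and last values exceed $q_i+\lambda$ by at least $\lambda-q_i$ and $\gamma_i\lambda$, respectively.

If $\psi_0\notin S$, it contributes $\lambda\ge\gamma_i\lambda$. Otherwise, with $S'=S\setminus\{\psi_0\}$, it contributes
$$\big(c(\psi_0)-G(\psi_0,S')G_{S'}^{-1}c_{S'}\big)^2/\Sigma,$$
where the Schur complement $\Sigma$ lies in $(0,\|\psi_0\|^2]$. For $S=S_x$, by (7), the quantity being squared is
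$$a\Big(N\big(\textstyle\sum x_i-\nu\big)+\sum x_iu_i\Big).$$
This is an integer multiple of $a/(m_1\cdots m_s)$. Since $\sum|u_i|<1$, it vanishes exactly when (5) holds. □

**Proof of Lemma 2.6.** We proceed in three steps.

*Step 1: a vector that fixes the weights.* On a comb starting at $a$, place the values $(-1)^j\binom{M+1}j$ at the points $a+j$. Multiply them by $2$ for combs in the first half and by $3$ for combs in the second. Let $\sigma$ be the sum of these vectors minus the constant vector $\mathbf 1$.

Then $\sigma\ge1$ on $E$ and $\sigma\le-1$ elsewhere. Differences of order $M+1$ annihilate polynomials of degree at most $M$, so $\sigma\perp\mathcal C$. For each of $\sigma$ and $-\sigma$, the maximum over $n/2<i<n$ exceeds the maximum over the first half by at least $1$.

*Step 2: the sample.* The combs have at most $2k$ points in all. By (9), we can choose a set $\mathcal A$ of $K+1-s$ basis vectors outside $\mathcal C$ that contains the polynomial vectors, and every basis vector outside $\mathcal C$ that is nonzero at $n$ or somewhere on a comb. Then $\mathbf 1$, $\sigma$ and $e_n$ lie in $\operatorname{span}\mathcal A$.

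Let $\rho=\lceil\sqrt{\lambda n}\rceil$, and let $\Lambda$ be the least integer exceeding $2(\|y^0\|+8\rho n^2+\rho)$. Put
$$y^1=\Lambda(2^{M+3}\mathbf 1\pm\sigma),\qquad y=y^0+y^1+\sum_{\psi\in\mathcal A}\theta_\psi\psi,$$
with the plus sign for right censoring and the minus sign for left censoring. Write $c(\psi)=\langle y,\psi\rangle$, which agrees with the earlier notation on $\mathcal C$.

List $\mathcal A$ by nonincreasing $|\psi(n)|$, and choose the $\theta_\psi$ successively so that
$$|c(\psi)|>2\rho,\qquad\Big|c(\psi)-\frac{\psi(n)}{\psi'(n)}c(\psi')\Big|>2\rho\quad\text{if $\psi(n)\ne0$ and $\psi'$ precedes $\psi$}.\tag{10}$$
At each stage at most $n$ closed intervals of length $4\rho$ are forbidden. Take a rational vector $v$ proportional to $\psi$ with $4\rho<\|v\|\le8\rho$. One of $0,v,\dots,nv$ is then an admissible value of $\theta_\psi\psi$. For $M=0$ we can take $v$ to be an integer vector, since $\rho\ge\sqrt n$.

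It follows that $\|y-y^1\|+\rho<\Lambda/2$. Set $Z_i=y_i$ for $i<n$ and $Z_n=2^{M+3}\Lambda$. These values are positive. By Step 1, their weights are given by (1) with $E$ the set of teeth. This construction also proves (iii). As $w_n=0$, we may replace $Z$ by $y$ in $Q$.

*Step 3: the minimizers.* Let $f$ minimize $\Phi_\lambda$, and put $r=y-f$. Since $\Phi_\lambda(y)\le\lambda n$, we have $\sum_{i<n}r_i^2\le\rho^2$. Hence $|f_i-y_i^1|<\Lambda/2$ for $i<n$. With the last property in Step 1, this gives the bounds in (i).

If $\langle f,\psi\rangle=0$, then $|c(\psi)-r_n\psi(n)|\le\rho$. By (10), this holds for at most one $\psi\in\mathcal A$.

For $S\subset\mathcal C$, the minimum of $\sum w_ir_i^2$ under the constraints $\langle r,\psi\rangle=c(\psi)$, $\psi\in S$, is $c_S^\top G_S^{-1}c_S$. Indeed, these $\psi$ vanish at $n$, and Lagrange multipliers give the minimizer
$$r^S=\Big(1-\frac{1_E}{k+1}\Big)\sum_{\psi\in S}\mu_\psi\psi,\qquad\mu=G_S^{-1}c_S .$$
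Consequently $\Phi_\lambda(f)\ge\lambda(K-s)+H(S(f))$.

Conversely, $y-r^S$ lies in the span of $\mathcal A\cup(\mathcal C\setminus S)$. Adding a suitable multiple of $e_n$ cancels one coefficient in $\mathcal A$ without changing $Q$. The resulting vector has criterion at most $\lambda(K-s)+H(S)$. Therefore $\min\Phi_\lambda=\lambda(K-s)+\min H$, and (i) follows.

If $S_x$ minimizes $H$, this construction gives a minimizer $f^*$ of $\Phi_\lambda$ with $\|f^*\|_0=K$. For any $f$ with $\|f\|_0\le K$,
$$\Phi_{\lambda'}(f)=\Phi_\lambda(f)-(\lambda-\lambda')\|f\|_0\ge\Phi_\lambda(f^*)-(\lambda-\lambda')K=\Phi_{\lambda'}(f^*).$$
Equality forces $\Phi_\lambda(f)=\Phi_\lambda(f^*)$, which proves (ii). □

**Proof of Theorem 2.1.** Take an instance of Lemma 2.4. We shall build a rational configuration such that, if (5) is solvable, every minimizer of $H$ is $S_x$ for a solution $x$. The number $k$ will be polynomial in $s$ and independent of $n$. Hence (9) holds with $K=\lfloor n^{1-\alpha}\rfloor$ for a suitable $n$ polynomial in $s$.

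Such a configuration suffices. Replace $(y^0,\lambda)$ by $(ny^0,n^2\lambda)$. This multiplies $H$ by $n^2$ and ensures $\lambda>8n\ge n\delta_n^2$ in setting (a). Now apply Lemma 2.6. If (5) is solvable, then in either setting $\tilde m_n$ minimizes $\Phi_\lambda$ and coincides with $m_n$ on the first half. So we can read $S(\tilde m_n)=S_x$ from $m_n$ and verify (5). If (5) is not solvable, the verification necessarily fails.

*The Haar system.* We use unnormalized Haar vectors, equal to $1$ and $-1$ on the two halves of their blocks. All combs are pairs whose first point, the tooth, is odd.

Put $m=\max m_i$ and $g=4m+8$. Let $B$ be the least power of two with $B\ge4(g+m)$, and set
$$k=2sB+1,\qquad\kappa=k+1,\qquad N=\kappa B-g .$$
Since $m_i$ is odd, there is an integer $0\le l_i<m_i$ such that $m_i$ divides $d_i:=N-2l_i$.

Take $n\ge8k$, and let $\psi_0$ be the Haar vector of the first half. In the first quarter, where $\psi_0=1$, choose $s$ disjoint blocks of length $4B$. Let $\varphi_i$ be the Haar vector of the $i$th block and $\chi_i$ that of its first quarter. Place $l_i+g$ teeth where $\chi_i=1$, $l_i$ teeth where $\chi_i=-1$, and $2l_i+g$ teeth in each of the other three quarters of the block. This uses at most $2sB$ teeth. Place the rest of the $k$ teeth in the third quarter of $\{1,\dots,n\}$. Counting gives
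$$\kappa G(\chi_i,\chi_i)=d_i,\quad\kappa G(\varphi_i,\varphi_i)=4d_i,\quad\kappa G(\varphi_i,\chi_i)=\kappa G(\psi_0,\chi_i)=-g,\quad G(\psi_0,\varphi_i)=0 .$$

Define $y^0$ and $\lambda$ by the integers
$$c(\chi_i)=d_i(N+u_i),\quad c(\varphi_i)=2c(\chi_i),\quad c(\psi_0)=-gN\nu,\quad\lambda=\kappa N(N+1)^2 .$$
Then (7) holds with $a=g$. Also $\gamma_i=g/(2d_i)$ and $q_i=\kappa d_i(N+u_i)^2<\lambda$, while
$$\frac{q_i}\lambda\ge\Big(1-\frac{2m}N\Big)\Big(\frac{N-1}{N+1}\Big)^2\ge1-\frac{2m+4}N\ge1-\gamma_i .$$
So (6) holds, and Lemma 2.5 gives the required property. The vector $ny^0$ is integer, because the squared norms of the Haar vectors divide $n$. By Lemma 2.6(iii), all data are polynomially bounded integers.

It remains to allow an error of $1$. Let $b\ne0$ be a coefficient, in the orthonormal basis, of a minimizer of $\Phi_\lambda$. By the normal equation for this coefficient and $w_i\le2$, deleting it increases $Q$ by at most $2b^2$. Hence $|b|\ge\sqrt{\lambda/2}>2\sqrt n$. Errors of at most $1$ in the fitted values change a coefficient by at most $\sqrt n$, so $S(\tilde m_n)$ can still be read off.

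*Arbitrary degree.* Here the wavelets are normalized. Fix a power of two $B_2\ge\Gamma(M+2)$, and put $B_1=64\Gamma^2B_2$. Let $\psi_0$ be a wavelet of the first half. Split its core into blocks of length $B_1$, called *sites*.

At each site choose a wavelet $\varphi$ of the site, a wavelet $\chi$ of a block of length $B_2$ inside the core of $\varphi$, and a comb inside the core of $\chi$. Choose signs so that all these wavelets are positive on their cores. By (4), $\varphi\le\chi/4$ on the comb.

We shall use $s$ sites and one further comb in the second half. Thus $k=(s+1)\lceil(M+2)/2\rceil$ and $\eta=1/(k+1)$ are known in advance, and the following quantities depend only on the site. We have $G(\varphi,\varphi),G(\chi,\chi)\in[1/2,1]$, and (4) gives
$$G(\varphi,\chi)\le-\gamma,\qquad\gamma:=\frac{\eta}{32\Gamma B_2}.$$
The number
$$b=\frac{G(\psi_0,\varphi)}{\sqrt{G(\varphi,\varphi)}}-\frac{G(\psi_0,\chi)}{\sqrt{G(\chi,\chi)}}$$
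lies between $1-\sqrt2/4$ and $\sqrt2$ times $\eta\sum\psi_0(j)\chi(j)$, the sum being over the teeth of the site. By (4), $b\sqrt n/\eta$ lies between two positive constants.

Cover the range of $b$ by $O(1/\gamma)=O(s)$ intervals $[(1-\gamma/8)a,a]$ with $a$ rational. Let them overlap by half, so that approximate values of $b$ suffice to assign each site to an interval containing its $b$. There are $n/(2\Gamma B_1)$ sites. For $n\ge Cs^2$ we therefore find $s$ sites whose values $b_1,\dots,b_s$ lie in one interval $[(1-\gamma/8)a,a]$. Set
$$N=\lceil8/\gamma\rceil,\qquad\tau_i=\frac{a(N+u_i)}{b_i},\qquad\lambda=\frac{(N+2)^2}{(1-\gamma/8)^2},$$
$$c(\varphi_i)=\tau_i\sqrt{G(\varphi_i,\varphi_i)},\qquad c(\chi_i)=\tau_i\sqrt{G(\chi_i,\chi_i)} .$$
The first identity in (7) holds, and we define $c(\psi_0)$ by the second. Moreover $q_i=\tau_i^2\le\lambda-1$, and
$$\frac{q_i}{\lambda}\ge\Big(1-\frac\gamma8\Big)^2\Big(\frac{N-1}{N+2}\Big)^2\ge1-\frac\gamma4-\frac6N\ge1-\gamma\ge1-\gamma_i .$$
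So Lemma 2.5 applies, and the gap (8) is at least $2^{-\mathrm{poly}(s)}$.

Finally, $\|G_S^{-1}\|\le2$ and $\|y^0\|$ is polynomially bounded. Using polynomially many bits, we can thus replace $y^0$ by a rational vector of $\operatorname{span}\mathcal C$ while changing every $H(S)$ by less than a third of the gap. This gives the required configuration. □

*Remark.* Keep the vector $y$ of Lemma 2.6 as data, but replace $w_n=0$ by $w_n=1$. Then no coefficient in $\mathcal A$ can vanish at a minimizer, and Step 3 holds with $K+1$ in place of $K$. So best $K$-term Haar approximation in weighted squared error is strongly NP-hard, already for the two weights $1$ and $1+1/k$. This is the answer to the question of [7] announced in the introduction.

**Proof of Theorem 2.2.** As in [7], we round and then use dynamic programming on the dyadic tree. The new difficulty is that the residuals on $T$ are not controlled by $Q$. Steps 1 and 2 eliminate them while preserving the tree structure. In this proof, basis vectors are rescaled to be rational with norms in $[1,2]$.

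*Step 1: eliminating the censored coordinates.* Among the constrained minimizers, choose $f^*$ with the fewest terms. Let $S^*$ be the set of basis vectors orthogonal to $f^*$. Their restrictions to $T$ span $\mathbb R^T$. Otherwise some nonzero vector supported on $T$ is orthogonal to $S^*$, and adding a multiple of it to $f^*$ cancels another coefficient without changing $Q$.

Choose $\mathcal B\subset S^*$ with $t$ elements whose restrictions to $T$ have the largest absolute determinant. Every basis vector satisfies $\psi|_T=\sum_{v\in\mathcal B}a_{\psi v}v|_T$ for unique numbers $a_{\psi v}$. By Cramer's rule,
$$S^*\subset\mathcal J:=\{\psi:|a_{\psi v}|\le1\text{ for all }v\in\mathcal B\}.$$
At most $(M+1)t\log_2(2n)$ basis vectors are nonzero somewhere on $T$. The algorithm tries all possible sets $\mathcal B$, of which there are at most $(e(M+1)\log_2 2n)^t$. We analyse the correct choice.

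Let $V=\mathcal B^\perp$. A vector of $V$ is determined by its values on $O$, which are arbitrary. Let $y\in V$ agree with $Z$ on $O$, and put $c_\psi=\langle y,\psi\rangle$. If $Q(f^*)=0$, then $f^*=y$, and we include $y$ among the candidates.

Otherwise $Q(f^*)$ is the value of a rational linear least squares problem, so it has polynomial bit length. Trying polynomially many powers of two, we may assume that we know $\varrho$ with $\sqrt{Q(f^*)}\le\varrho\le2\sqrt{Q(f^*)}$.

For $r\in V$ define
$$\xi(r)=\big((r_i)_{i\in O},\ (\langle r,\psi\rangle)_{\psi\in\mathcal J}\big),$$
and put $\xi^*=\xi(y-f^*)$. For $\psi\in\mathcal J$, the vector $\psi-\sum_va_{\psi v}v$ vanishes on $T$, has norm at most $2(t+1)$, and has the same inner product as $\psi$ with each $r\in V$. By (2), all coordinates of $\xi^*$ are therefore bounded by $\Omega=2(t+1)\varrho$. Also $\xi^*_\psi=c_\psi$ for $\psi\in S^*$.

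*Step 2: a state of bounded dimension.* Assign coordinate $i$ to the block $\{i\}$, each wavelet to its own block, and the polynomial vectors to the whole interval. Let $\xi^I$ keep the coordinates of $\xi$ assigned to blocks contained in $I$, and set the others to zero. Let $\Pi$ be the orthogonal projection onto $\xi(V)^\perp$, and put
$$\mathcal U_I=\{\Pi\,\xi(r)^I:r\in V\}.$$
For the whole interval, $\mathcal U_I=\{0\}$. For any other block we claim that $\dim\mathcal U_I\le M+1$.

Indeed, suppose that $r\in V$ is orthogonal to $P(I)$. Then $r1_I$ is the sum of the components of $r$ along the wavelets of blocks contained in $I$. Hence $r1_I\in V$ and $\xi(r)^I=\xi(r1_I)$, so $\Pi\,\xi(r)^I=0$. Such $r$ form a subspace of codimension at most $M+1$ in $V$, which proves the claim.

*Step 3: dynamic programming.* Put
$$\omega=\frac{\varepsilon\varrho}{12(4M+10)nW},\qquad\epsilon_I=(2M+5)(2|I|-1)\omega .$$
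The allowed values of a coordinate are the multiples of $\omega$ in $[-\Omega,\Omega]$, together with $c_\psi$ for the coordinate $\psi$. For an assignment of allowed values to the coordinates inside $I$, call $\sum w_i\xi_i^2$ its *cost*. Its *score* is the number of these coordinates with $\xi_\psi=c_\psi$.

For each $I$, construct a rational $\omega$-net of the ball of radius $2n\Omega$ in $\mathcal U_I$, using a grid in an orthogonal basis. It has $O((n\Omega/\omega)^{M+1})$ points.

Process the blocks from small to large. At $I$, form all combinations of a stored assignment for each half, if $I$ has halves, and allowed values for the at most $2(M+1)$ coordinates assigned to $I$ itself. For each score and each net point $u$, store a cheapest combination with that score and $\|\Pi\xi-u\|\le\epsilon_I$, if there is one.

Let $\bar\xi$ be obtained by rounding $\xi^*$ toward zero to multiples of $\omega$, leaving the coordinates in $S^*$ unchanged. Let $u_I$ be a net point within $\omega$ of $\Pi(\xi^*)^I$. We claim that an assignment is stored for $u_I$ and the score of $\bar\xi^I$, and that it costs no more than $\bar\xi^I$.

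This follows by induction. Combine the assignments obtained for the two halves with the coordinates of $\bar\xi$ assigned to $I$. The result has the right score and no greater cost. Its image under $\Pi$ is within
$$2(\epsilon_{I_-}+\omega)+2(M+1)\omega+\omega=\epsilon_I$$
of $u_I$. For singletons the distance is at most $2\omega\le\epsilon_I$.

At the top we thus obtain $\xi'$ with score at least $|S^*|$, cost at most $Q(f^*)$, and $\|\Pi\xi'\|\le d:=(4M+10)n\omega$. Let $r\in V$ satisfy $\xi(r)=\xi'-\Pi\xi'$. Form $f$ by deleting from $y-r$ its components along those $\psi$ with $\xi'_\psi=c_\psi$. The deleted vector has norm at most $d$. Therefore $\|f\|_0\le\|f^*\|_0$ and
$$\sqrt{Q(f)}\le\sqrt{Q(f^*)}+2d\sqrt W\le(1+\varepsilon/3)\sqrt{Q(f^*)} .$$
It follows that $\Phi_\lambda(f)\le(1+\varepsilon)\Phi_\lambda(f^*)$.

The algorithm forms this vector for every assignment stored at the top, and returns the best candidate with at most $K$ terms. Since $\Omega/\omega=O((t+1)nW/\varepsilon)$, each choice of $\mathcal B$ takes time polynomial in $\ell$, $W$ and $1/\varepsilon$. The value of $W$ in (2) gives the stated bound. □

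**Proof of Theorem 2.3.** Consider an integer $b$ and $t\le n^{1/4}$ nonempty lists, each with at most $\sqrt{\log_2n}$ distinct integers. For large $n$ we construct a sample with $t$ censored observations such that $Q(\tilde m_n)=0$ exactly when $b$ is a sum of one entry from each list. In this proof, basis vectors are rescaled to be integer vectors.

*Step 1: the sample.* Let $v_0$ be a wavelet of the whole interval. In its core choose disjoint blocks $I_1,\dots,I_t$ of length $2^{\lfloor(\log_2n)/2\rfloor}$, and points $i_l\in I_l$. These points form $T$.

For a block $I\ni i_l$, the squared norm of the projection of $e_{i_l}$ on $P(I)$ lies between $1/|I|$ and $C^2/|I|$, by (3). It therefore changes whenever $|I|$ is multiplied by more than $C^2$, so some wavelet of an intermediate block is nonzero at $i_l$. Hence at least a constant times $\log n$ wavelets of blocks inside $I_l$ are nonzero at $i_l$. We assign a different one, $v_{l,a}$, to each entry $a$ of list $l$.

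Let $\mathcal P$ consist of the polynomial vectors and all basis vectors that are nonzero somewhere on $T$. Then $|\mathcal P|=O(n^{1/4}\log n)$. Choose $K+t+1-|\mathcal P|$ further basis vectors as padding. Define $y$ by
$$\langle y,v_0\rangle=-b,\qquad\langle y,v_{l,a}\rangle=-a\,\frac{v_{l,a}(i_l)}{v_0(i_l)},$$
with inner product $1$ against each padding vector and $0$ against all remaining basis vectors.

Add a constant so that $y\ge1$; this affects only the polynomial vectors. Then multiply by a positive integer so that $y$ is an integer vector. This multiplies $b$ and all list entries by a common factor, which we suppress.

Let $v^{(1)},v^{(2)},\dots$ be the members of $\mathcal P$ other than $v_0$ and the $v_{l,a}$. The integer $D=t!\,\max_{v,l}|v(i_l)|^t$ bounds all minors of the matrix $(v(i_l))_{v\in\mathcal P,\,l\le t}$. Put
$$\theta=\frac1{2D+1},\qquad Z=y+\sum_j\theta^j\frac{v^{(j)}}{\|v^{(j)}\|^2}.$$
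Then $Z$ is positive. Give the points of $T$ any labels in $\{1,2\}$.

*Step 2: the equivalence.* By (2), $Q(f)=0$ exactly when $f=Z+\sum_lz_le_{i_l}$ for some $z\in\mathbb R^t$. Such an $f$ has at most $K$ terms exactly when at least $t+1$ of the equations
$$\langle Z,v\rangle+\sum_lv(i_l)z_l=0\qquad(v\in\mathcal P)\tag{11}$$
hold. The equation for $v_{l,a}$ reads $v_0(i_l)z_l=a$, and the equation for $v_0$ reads $\sum_lv_0(i_l)z_l=b$. So a choice of entries with sum $b$ gives $t+1$ simultaneous equations.

Conversely, suppose that $t+1$ of the equations hold. Among their rows $(v(i_l))_l$, take a minimal linearly dependent family. By Cramer's rule it satisfies a relation with nonzero integer coefficients $\mu_v$ of modulus at most $D$. Set $\mu_v=0$ outside the family. By (11), $\sum_v\mu_v\langle Z,v\rangle=0$, so $\sum_j\mu_{v^{(j)}}\theta^j$ is an integer.

This integer has modulus at most $D\theta/(1-\theta)=1/2$, and so it is zero. A first nonzero term, at index $j$, would have modulus at least $\theta^j$, while the later terms total at most $\theta^j/2$. Hence no $v^{(j)}$ belongs to the family.

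Two equations from the same list cannot hold together, and rows from different lists are linearly independent. The family must therefore contain $v_0$. The row of $v_0$ has no zero entry, so the family also contains one vector from every list. The corresponding entries sum to $b$.

*Step 3: the parameters.* For (a), take an instance of subset sum [5] with positive integers $a_1,\dots,a_s$. Use the $s$ lists $\{0,a_l\}$ and a power of two $n\ge\max(s^4,s^{1/\beta})$ that is polynomial in $s$.

For (b), recall that the exponential time hypothesis asserts that, for some $c>0$, 3-SAT on $p$ variables cannot be solved in time $O(2^{cp})$. It implies that, for some $c'>0$, subset sum with $s$ integers of $O(s)$ bits cannot be solved in time $O(2^{c's})$. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane [9] and the standard reduction of 3-SAT to subset sum.

Given such an instance, fix a rational $\zeta>0$, and put $J=\lceil\zeta s\rceil$ and $n=2^J$. Split the integers into groups of $\lfloor\frac12\log_2J\rfloor$, the last group possibly smaller. Take the distinct subset sums of each group as a list. Each list has at most $\sqrt J$ entries. The number of lists is
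$$O_\zeta(J/\log J)=O_\zeta(\log n/\log\log n),$$
which is at most $\min(t_n,n^{1/4})$ for large $s$.

A polynomial time algorithm for our problem would now solve the instance in time $n^{C}=O(2^{C\zeta s})$ for large $s$, with $C$ independent of $\zeta$. Choosing $\zeta<c'/C$ gives a contradiction. □
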